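# The Storage and Communication Cost of Using Correlation in Nonparametric Regression for Longitudinal Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The histospline method uses within-subject correlation to reduce the variance of a curve estimator, and it works from a summary that is much smaller than the sample. That summary is built subject by subject, whereas longitudinal data are collected wave by wave. We show that no comparable reduction is possible when the waves are handled separately. We assume $n$ subjects, a fixed number of waves, Normal errors with known covariance, and a known, continuous, positive joint design density. Performance is measured by minimax integrated risk over a periodic Sobolev class of integer order $s$. If the holders of the waves exchange $o(n)$ bits, in any number of rounds, then no estimator improves to first order on working independence. For uniform design marginals we obtain exact constants at larger budgets as well. With two waves, $R$ bits per subject in each direction recover exactly the fraction $1-4^{-R}$ of the information due to correlation. With any number of waves, we find the constant when the first wave is archived before the others are seen. If that wave is correlated with a later one, the smallest fully efficient archive has, to first order, $(2s+1)^{-1}n\log_2 n$ bits. This is the cost of recording every subject's histogram bin.

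**Keywords:** Clustered data, Communication complexity, Efficient estimation, Fisher information, Histospline, Longitudinal data, Minimax lower bound, Pinsker constant, Working independence.

**Short Title:** The Cost of Using Correlation

## 1 INTRODUCTION

In ordinary nonparametric regression, binning reduces a large sample to a short list of counts and totals, and the lists from separate batches of data can be added together. Matters are less simple for longitudinal data. Suppose that

$$Y_{ij}=\theta(X_{ij})+\epsilon_{ij},\qquad 1\le i\le n,\quad 1\le j\le m, \tag{1.1}$$

where $i$ indexes independent subjects and $j$ indexes waves of measurement. The error vector $\epsilon_i=(\epsilon_{i1},\ldots,\epsilon_{im})^{\rm T}$ has covariance $\Sigma=(\sigma_{jk})$, with inverse $(\sigma^{jk})$. Let $f_j$ be the density of $X_{ij}$, and put

$$J_0(x)=\sum_{j=1}^m \sigma_{jj}^{-1}f_j(x),\qquad J_\infty(x)=\sum_{j=1}^m\sigma^{jj}f_j(x). \tag{1.2}$$

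Lin and Carroll (2000) found that conventional kernel estimating equations do best by ignoring the correlation. This working independence approach has variance proportional to $1/J_0(x)$. Splines can do better, but are not local; see Welsh et al. (2002). The iterative kernel method of Wang (2003) lowers the variance factor to $1/J_\infty(x)$. See also Chen et al. (2008).

Carroll et al. (2004) reached Wang's bound without iteration, by smoothing a generalized least-squares histogram. For given $\Sigma$, their histospline with $L$ bins uses the data only through two $L\times L$ arrays of sums. When $\theta$ has two derivatives, $L$ need only grow a little faster than $n^{1/5}$. Thus about $n^{2/5}$ numbers suffice for efficiency.

Those sums pair a subject's response at one wave with the same subject's covariate at another. They can be accumulated when each subject's record arrives complete. In a longitudinal study, however, one wave is usually finished before the next begins, and different waves may be held by different organizations. Our aim is to determine how far the data can be reduced in that situation.

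We work with Normal errors, a continuous and positive joint design density, and minimax integrated risk over a periodic Sobolev class of order $s$. The covariance and the design density are known. There are three conclusions, the last two for uniform marginals $f_j$.

- If $o(n)$ bits pass between the waves, then working independence is asymptotically minimax among all estimators, however much they iterate.
- If two waves send each other $R$ bits per subject, the best attainable information is exactly $J_0+(1-4^{-R})(J_\infty-J_0)$. For any number of waves with nondiagonal $\Sigma$, the shortfall from $J_\infty$ is of exact order $4^{-R}$.
- If the first wave is archived and never revisited, its benefit arrives in two stages. One needs order $n$ bits. The other needs order $n\log n$ bits, and is complete at $(2s+1)^{-1}n\log_2 n$ bits.

Nonparametric regression under bit constraints has been studied by Zhu and Lafferty (2018a,b), Szabó and van Zanten (2020) and Cai and Wei (2022), among others. There the machines hold independent observations, and roughly $n^{1/(2s+1)}$ bits per machine suffice. Splitting each observation between machines leads to the multiterminal problem of Zhang and Berger (1988), reviewed by Han and Amari (1998). Amari (1989) found the Fisher information at zero rate for parametric models on finite alphabets, and this is the closest precursor of our first conclusion. Exact answers at positive rates are rare.

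Interactive lower bounds were given by Chakrabarti and Regev (2012) for approximating an inner product, by Hadar et al. (2019) for estimating a correlation, and by Liu (2023) for estimating a joint density at a point. Liu also showed that interaction saves a logarithmic factor in that problem. In ours, a single wave already gives the optimal rate of convergence, and the issue is the constant. We know of no earlier result that determines it. The main new tool is an orthogonal decomposition of the score. It isolates the information lost at each wave, for an arbitrary interactive procedure, although the waves are dependent.

Section 2 describes the permitted procedures and an estimator. Section 3 evaluates the bounds in examples. The theorems are in Section 4, concluding remarks are in Section 5, and proofs are in the Appendix.

## 2 METHODOLOGY

### 2.1 Procedures With Limited Storage or Communication

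Party $j$ holds the $j$th wave, $D_j=\{(X_{ij},Y_{ij})\}_{i\le n}$, indexed by subject. A *protocol* is a finite binary tree. Each internal node belongs to one party, who announces a bit that is a measurable function of that party's data. The bit selects the next node. The *transcript* $\Pi$ is the sequence of announced bits. The protocol has budgets $B_1,\ldots,B_m$ if at most $B_j$ nodes on any path belong to party $j$. There is no limit on computation or on the number of rounds. The protocol and estimator may also be chosen at random, independently of the data.

The estimator is a function of $T=(\Pi,D_H)$, where $D_H$ comprises the waves in a set $H$ that the analyst holds in full. We consider two settings.

- In the *exchange setting*, $H=\{m\}$ and all parties may speak.
- In the *archive setting*, $H=\{2,\ldots,m\}$, $B_1=B$ and $B_2=\cdots=B_m=0$. The first wave is reduced to $B$ bits, and all later waves are kept.

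The exchange setting covers limited memory. Suppose that an algorithm reads the data in order of wave, makes $p$ passes, and has $M$ bits of memory. Announcing the memory contents at the end of each wave gives a protocol with $B_j\le pM$.

Let $\phi_0=1$, $\phi_{2k-1}(x)=\sqrt2\cos 2\pi kx$, $\phi_{2k}(x)=\sqrt2\sin2\pi kx$ and $\omega_\ell=2\pi\lceil \ell/2\rceil$. For an integer $s\ge1$ and $Q>0$, define

$$\Theta=\Big\{\theta=\sum_\ell\theta_\ell\phi_\ell:\ \theta_0^2\le Q,\ \ \sum_\ell\omega_\ell^{2s}\theta_\ell^2\le Q\Big\},\qquad \mathcal R_n=\inf\,\sup_{\theta\in\Theta}E\int_0^1(\hat\theta-\theta)^2 .$$

The infimum is over protocols with the given budgets and estimators based on $T$.

We compare $\mathcal R_n$ with Pinsker's (1980) risk for ordinary regression with error variance $\tau^2$,

$$\mathcal P_n(\tau^2)=\{Q(2s+1)\}^{1/(2s+1)}\Big\{\frac{s\,\tau^2}{\pi(s+1)n}\Big\}^{2s/(2s+1)} .$$

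The associated weights are $\lambda_\ell=\{1-(\omega_\ell/N)^s\}_+$, where $N$ solves $n^{-1}\tau^2\sum_\ell\omega_\ell^s(N^s-\omega_\ell^s)_+=Q$. They satisfy $N\asymp\sum\lambda_\ell^2\asymp n^{1/(2s+1)}$ and

$$QN^{-2s}+n^{-1}\tau^2\sum_\ell\lambda_\ell^2=n^{-1}\tau^2\sum_\ell\lambda_\ell\sim\mathcal P_n(\tau^2); \tag{2.1}$$

see Tsybakov (2009, Chapter 3).

### 2.2 A Histospline of Coded Scores

An efficient method attaches to $X_{ij}$ the score $U_{ij}=(\Sigma^{-1}\epsilon_i)_j$, whose variance is $\sigma^{jj}$. The best approximation available within wave $j$ is $E(U_{ij}\mid\epsilon_{ij})=\epsilon_{ij}/\sigma_{jj}$. Its mean squared error is

$$v_j=\sigma^{jj}-\sigma_{jj}^{-1}. \tag{2.2}$$

Our estimator uses the budget to improve this approximation. It has three steps.

First, fix $\delta\in(0,1)$. For $\ell\le n^{1/(2s+1)}$, party 1 averages $Y_{i1}\phi_\ell(X_{i1})/f_1(X_{i1})$ over the first $\lceil\delta n\rceil$ subjects. Each average is clipped to $[-Q^{1/2},Q^{1/2}]$, rounded to a multiple of $1/n$, and announced. Call the results $\tilde\theta_\ell$, and set $\tilde\theta_\ell=0$ for larger $\ell$. The pilot estimator is $\tilde\theta=\sum\tilde\theta_\ell\phi_\ell$.

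Second, divide the other subjects into blocks of fixed size $\nu$, discarding an incomplete block. Let $n'$ be the number of subjects in the blocks. Choose bounded functions $G_{ij}$, for $i\le\nu$ and $j\le m$, of a $\nu\times m$ array. When evaluated at the errors of a block, they are to satisfy

$$EG_{ij}=0,\qquad \nu^{-1}\sum_{i\le\nu}E(G_{ij}U_{ij})=\nu^{-1}\sum_{i\le\nu}E(G_{ij}^2)=a_j>0. \tag{2.3}$$

Evaluate these functions at the residuals $Y_{ij}-\tilde\theta(X_{ij})$ of each block. This gives a *coded score* $\hat G_{ij}$ for each observation. Appendix A.4 chooses the functions so that the coded scores can be computed within the budget.

Third, divide $[0,1]$ into $L=\lceil n^{1/(2s+1)}\log n\rceil$ bins $\mathcal B_b$, with width $h=1/L$ and centers $x_b$. Put $J=\sum_ja_jf_j$ and

$$\hat c_b=\frac{1}{n'hJ(x_b)}\sum_{i,j}\hat G_{ij}\,I(X_{ij}\in\mathcal B_b),\qquad \hat\theta=\sum_\ell\lambda_\ell\Big\{\tilde\theta_\ell+h\sum_b\hat c_b\,\phi_\ell(x_b)\Big\}\phi_\ell . \tag{2.4}$$

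Here $\lambda_\ell$ are the Pinsker weights for sample size $n'$ and $\tau^2=\int1/J$. Each party announces its contribution to each bin total, rounded to an integer. The pilot and the totals cost $O(L\log n)$ bits.

## 3 NUMERICAL EXAMPLES

We evaluate the limiting formulae of Section 4 for the three correlation structures studied by Carroll et al. (2004), with $m=3$, $s=2$, unit variances and uniform marginals. The first two are exchangeable and autoregressive with correlation 0.6. The third is nearly singular, with correlations $\rho_{12}=\rho_{23}=0.8$ and $\rho_{13}=0.5$.

| Bits per subject kept from wave 1 | Exchangeable | Autoregressive | Nearly singular |
|---|---|---|---|
| $o(1)$, subject to (4.11) | 1.29 | 1.29 | 1.87 |
| 1 | 1.39 | 1.39 | 2.61 |
| diverging, but $o(\log n)$ | 1.42 | 1.43 | 2.85 |
| $\frac15\log_2n$ or more | 1.61 | 1.56 | 3.30 |

*Table 1: Limiting efficiency of the best procedure in the archive setting, relative to working independence. Entries are $(J^*/3)^{4/5}$, with $J^*$ given by (4.8). They are not simulation results.*

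The gain in the first row comes entirely from analyzing waves 2 and 3 together. If all three waves were held separately and exchanged $o(n)$ bits, the efficiency would be 1.00 in every column.

One bit per subject gives most of the further gain available to an archive of size $O(n)$. The difference between the last two rows is the cost of not keeping the bin labels.

## 4 THEORETICAL PROPERTIES

### 4.1 Fisher Information Available to a Protocol

Let $\psi=\psi_n$ be a measurable map from $[0,1]$ into a Euclidean space whose dimension may depend on $n$. Suppose that, for a fixed continuous function $w$ and a sequence $\kappa=\kappa_n\to0$,

$$|\psi|\le1,\qquad \sup_x\big||\psi(x)|^2-w(x)\big|\to0,\qquad \int_0^1\langle u,\psi(x)\rangle^2dx\le\kappa|u|^2\ \text{ for all }u. \tag{4.1}$$

The basic example is the vector of bin indicators of a histogram, for which $w\equiv1$ and $\kappa=h$.

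In the model with mean function $\theta+t^{\rm T}\psi$, the score at $t=0$ is $S=\sum_{i,j}\psi(X_{ij})U_{ij}$. For a nonrandom protocol, the trace of the Fisher information in $T$ is

$$\mathcal I_n=E|E(S\mid T)|^2.$$

Let $H_j=H$ if $j\in H$, and $H_j=\{j\}$ otherwise. Given rates $R_1,\ldots,R_m$ and a set $A$ of waves, put $R_A=\sum_{k\in A}R_k$ and

$$v_{jA}={\rm var}(U_{ij}\mid\epsilon_{ik},\,k\notin A),\qquad d_j=\max_{A:\,A\cap H_j=\emptyset}v_{jA}\,4^{-R_A}. \tag{4.2}$$

Conditions (4.9)–(4.12) are listed in Section 4.3.

**Theorem 4.1.** *Assume (4.1), (4.9) and (4.10). The following bounds hold uniformly in $\theta$ and in the protocol.*

*(a) In either setting, if $B_j/n\to R_j<\infty$ for every $j$, then*

$$n^{-1}\mathcal I_n\le\int wJ_0+\sum_{j=1}^m(v_j-d_j)+o(1). \tag{4.3}$$

*(b) In the archive setting, if $w\equiv1$ and $B/\{n\log_2(1/\kappa)\}\to\beta\in[0,\infty]$, then*

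$$n^{-1}\mathcal I_n\le\sum_{j=1}^m\sigma^{jj}-v_1(1-\beta)_++o(1). \tag{4.4}$$

To use $U_{ij}$, some party must know both its value and the bin containing $X_{ij}$. Either the errors travel to the holder of the covariate, or the bin label travels to the holder of the errors. Part (a) shows that with $O(n)$ bits only the first route contributes, and part (b) gives the price of the second.

### 4.2 Minimax Risk

Without constraints the minimax risk is asymptotic to $\mathcal P_n(\int1/J_\infty)$. This is the integrated form of Wang's bound; the Appendix verifies it in passing. We call a procedure *fully efficient* if it attains this value.

**Theorem 4.2.** *Assume (4.9)–(4.11). In the exchange setting, if $B_1+\cdots+B_m=o(n)$, then*

$$\mathcal R_n\sim\mathcal P_n\Big(\int1/J_0\Big). \tag{4.5}$$

In particular, an algorithm that reads the data in order of wave cannot improve on working independence if its memory multiplied by its number of passes is $o(n)$. Lin and Carroll's conclusion for one family of kernel estimators therefore has a counterpart for all estimators in this computational class.

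**Theorem 4.3.** *Assume (4.9)–(4.12). In the exchange setting, let $B_j/n\to R_j<\infty$ for every $j$. If $m=2$ and the errors have correlation $\rho$, then*

$$\mathcal R_n\sim\mathcal P_n(1/J^*),\qquad J^*=\sigma^{11}(1-\rho^24^{-R_2})+\sigma^{22}(1-\rho^24^{-R_1}). \tag{4.6}$$

*For general $m$, put $\bar d_j=\min\{v_j,(\sum_{k\ne j}|\sigma^{jk}|\sigma_{kk}^{1/2}2^{-R_k})^2\}$. Then*

$$\{1+o(1)\}\,\mathcal P_n\Big(\frac1{\sum_j(\sigma^{jj}-d_j)}\Big)\le\mathcal R_n\le\{1+o(1)\}\,\mathcal P_n\Big(\frac1{\sum_j(\sigma^{jj}-\bar d_j)}\Big). \tag{4.7}$$

The procedure attaining (4.6) exchanges coded residuals only once. Further rounds of backfitting cannot make better use of the same bits.

Taking $A=\{k\}$ in (4.2) gives $d_j\ge(\sigma^{jk})^24^{-R_k}/\sigma^{kk}$ for $k\ne j$. Hence, for nondiagonal $\Sigma$ and a common rate $R$, both $\sum d_j$ and $\sum\bar d_j$ are of exact order $4^{-R}$. In that case a common budget $B$ permits full efficiency if and only if $B/n\to\infty$.

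**Theorem 4.4.** *Assume (4.9)–(4.12). In the archive setting, suppose that*

$$B/n\to R\in[0,\infty],\qquad (2s+1)B/(n\log_2n)\to\beta\in[0,\infty].$$

*Then, for every $m\ge2$,*

$$\mathcal R_n\sim\mathcal P_n(1/J^*),\qquad J^*=\sum_{j=1}^m\sigma^{jj}-4^{-R}\sum_{j=2}^m\frac{(\sigma^{1j})^2}{\sigma^{11}}-(1-\beta)_+\,v_1 . \tag{4.8}$$

*In particular, if $\epsilon_{i1}$ is correlated with at least one later error, full efficiency is possible if and only if $\beta\ge1$.*

The first loss in (4.8) arises from using imprecise first-wave errors to correct the later responses. The second arises because later errors cannot correct a first-wave response unless its location was kept.

The threshold $\beta=1$ corresponds to $\{1+o(1)\}\log_2L$ bits per subject. Thus replacing each covariate by its histogram bin is, to first order, the greatest compression compatible with full efficiency. Theorem 4.3 shows that the logarithmic factor can be replaced by any diverging factor if the first wave may be revisited.

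### 4.3 Assumptions and Discussion

The conditions are as follows.

(4.9) The integer $m\ge2$ and the positive definite matrix $\Sigma$ are fixed, and the $\epsilon_i$ are independent ${\rm N}(0,\Sigma)$ vectors.

(4.10) The vectors $X_i=(X_{i1},\ldots,X_{im})$ are independent of one another and of the errors. They have a fixed density $f$ that is continuous and strictly positive on $[0,1]^m$.

(4.11) The quantities $\Sigma$, $f$, $s$ and $Q$ are known. Each $B_j$ in the exchange setting, and $B$ in the archive setting, is at least $n^{1/(2s+1)}(\log n)^3$.

(4.12) The marginal densities satisfy $f_1=\cdots=f_m\equiv1$.

Condition (4.11) is needed only for the upper bounds. The lower bounds remain valid if $\Sigma$ and $f$ are unknown, or if the errors range over a class that includes the Normal law. Condition (4.12) allows dependence among a subject's covariates.

Some restriction like (4.10) is necessary. If $X_{i1}=\cdots=X_{im}$, then $S$ is a sum of terms that can each be computed within one wave, and there is no obstruction.

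## 5 CONCLUDING REMARKS

Both working independence and efficient estimation can be carried out with small summaries when subjects arrive complete. When waves are handled separately, their costs are very different. For $s=2$, working independence needs $n^{1/5}$ bits up to logarithms, while any fixed proportional improvement needs at least order $n$ bits.

Two cases are not settled here. For three or more separately held waves at positive finite rates, the constants in (4.7) need not agree. For nonuniform marginals we have the exact constrained risk only at zero rate, since a protocol might then gain by spending more bits on some parts of the design interval. Note also that the positive-rate upper bounds rely on an existence theorem for source codes. We make no claim about their running time.

## Appendix: Technical Arguments

### A.1 Proof of Theorem 4.1

Fix $\theta$ and the protocol. Write $X^{(j)}$, $\epsilon^{(j)}$ and $U_j$ for the $n$-vectors belonging to wave $j$, and $Z_j$ for the matrix with rows $\psi(X_{ij})^{\rm T}$. Then $S=\sum_jZ_j^{\rm T}U_j$, and knowing $D_j$ is equivalent to knowing $(X^{(j)},\epsilon^{(j)})$. For matrices, $\|\cdot\|$ is the Frobenius norm.

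The matrix $\int\psi\psi^{\rm T}$ has trace at most 1 and largest eigenvalue at most $\kappa$. Hence $\iint\langle\psi(x),\psi(y)\rangle^2\,dx\,dy\le\kappa$. Since $f$ is bounded,

$$E|S|^2=n\sum_{j,k}\sigma^{jk}E\langle\psi(X_{1j}),\psi(X_{1k})\rangle=n\int wJ_\infty+o(n). \tag{A.1}$$

*Step 1: Conditional independence.* We introduce a latent variable that makes the covariates independent, a device familiar from Bar-Yossef et al. (2004).

Fix an integer $q$, and divide $[0,1]^m$ into $q^m$ equal cubes. Let $\underline f$ equal, on each cube, the infimum of $f$ there. Independently for each subject, call subject $i$ *regular* with probability $\underline f(X_i)/f(X_i)$. Let $W_i$ be the cube containing $X_i$ if the subject is regular, and let $W_i=X_i$ otherwise.

The probability $\delta_q$ of being irregular tends to zero as $q\to\infty$. Given $W=(W_i)$, all the $X_{ij}$ are independent. Each is either constant or uniform on an interval of length $1/q$. The errors are independent of $(X,W)$.

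Every event $\{\Pi=\pi\}$ has the form $\bigcap_j\{D_j\in A_j(\pi)\}$. So the law of the data given $W$, restricted to this event, is

$$P(d\epsilon)\prod_{j=1}^mI\{D_j\in A_j(\pi)\}\,P(dX^{(j)}\mid W). \tag{A.2}$$

Put $\mathcal G=\sigma(\epsilon,W,\Pi)$ and $\mathcal F_j=\sigma(D_{H_j},W,\Pi)$. Formula (A.2) has two consequences.

- Given $\mathcal G$, the vectors $X^{(1)},\ldots,X^{(m)}$ are independent, and the law of $X^{(j)}$ depends only on $(\epsilon^{(j)},W,\Pi)$. Thus $M_j=E(Z_j\mid\mathcal G)$ is also $\mathcal F_j$-measurable.
- The law of $\epsilon$ given $\mathcal F_j$ depends only on $W$, $\Pi$ and the errors of the waves in $H_j$. Thus $\bar U_j=E(U_j\mid\mathcal F_j)$ and $C_j={\rm cov}(U_j\mid\mathcal F_j)$ are also $\mathcal G$-measurable.

*Step 2: Decomposition of the score.* Define

$$\Delta_j=(Z_j-M_j)^{\rm T}(U_j-\bar U_j),$$

and let $\mathcal G_j$ be generated by $\mathcal G$ and the $X^{(k)}$ with $k\ne j$. By Step 1,

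$$E(\Delta_j\mid\mathcal F_j)=0,\qquad E(\Delta_j\mid\mathcal G_j)=0 .$$

For $k\neq j$, both $\Delta_k$ and $Z_k^{\rm T}U_k$ are $\mathcal G_j$-measurable, and so are orthogonal to $\Delta_j$. The statistic $T$ is $\mathcal F_j$-measurable if $j\in H$, and $\mathcal G_j$-measurable otherwise. Hence $E(S\mid T)$ is also orthogonal to $\Delta_j$. Finally,

$$Z_j^{\rm T}U_j=\Delta_j+M_j^{\rm T}(U_j-\bar U_j)+Z_j^{\rm T}\bar U_j ,$$

where the second term is $\mathcal G$-measurable and the third is $\mathcal F_j$-measurable. Therefore $E\langle S,\Delta_j\rangle=E|\Delta_j|^2$.

Expanding the inequality $E|S-E(S\mid T)-\sum_j\Delta_j|^2\ge0$, and then conditioning on $\mathcal F_j$, we obtain

$$\mathcal I_n\le E|S|^2-\sum_jE|\Delta_j|^2,\qquad E|\Delta_j|^2=E\,{\rm tr}\{C_j(Z_j-M_j)(Z_j-M_j)^{\rm T}\}. \tag{A.3}$$

In Steps 3 and 4 we fix $j$ and assume the budgets of part (a).

*Step 3: Uncertainty about the scores.* Let $A$ be disjoint from $H_j$, with $v_{jA}>0$, and put $B_A=\sum_{k\in A}B_k$. Given $W$ and the waves outside $A$, the vector $U_j$ is Normal with covariance $v_{jA}I_n$, and $\Pi$ takes at most $2^{B_A}$ values.

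Write ${\rm Ent}$ for differential entropy. The Normal law maximizes entropy for a given covariance, and conditioning reduces entropy. Hence

$$\tfrac12E\log\det(2\pi eC_j)\ge{\rm Ent}(U_j\mid\mathcal F_j)\ge{\rm Ent}(U_j\mid D_{A^c},W,\Pi)\ge\tfrac n2\log(2\pi ev_{jA})-B_A\log2 .$$

Fix $c>0$, and let $\tilde C$ be $C_j$ with each eigenvalue $z$ replaced by $\min(z,c)$. Since $\epsilon_{ij}$ is $\mathcal F_j$-measurable,

$$E(\tilde C_{ii}\mid W)\le E\{(C_j)_{ii}\mid W\}\le v_j. \tag{A.4}$$

Also $\log\min(z,c)\ge\log z-z/c$. Applying Jensen's inequality and maximizing over $A$, we find that

$$n^{-1}E\,{\rm tr}\,\tilde C\ge\exp(n^{-1}E\log\det\tilde C)\ge d_je^{-v_j/c}+o(1). \tag{A.5}$$

This is trivial if $d_j=0$.

*Step 4: The transcript cannot align $\tilde C$ with the design.* Let $\Xi=Z_j-E(Z_j\mid W)$, with rows $\xi_i$, and put $\Lambda=\log\{1/(q\kappa)\}\to\infty$. Given $(\epsilon,W)$, the rows are independent and centered, with $|\xi_i|\le2$ and covariance at most $e^{-\Lambda}I$. Therefore

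$$E(e^{\langle u,\xi_i\rangle}\mid\epsilon,W)\le\exp(8|u|^2/\Lambda)\qquad\text{for all }u. \tag{A.6}$$

Indeed, if $|u|\le\Lambda/4$, Taylor's formula bounds the left side by $1+\frac12e^{-\Lambda/2}|u|^2$. If $|u|>\Lambda/4$, the bound $e^{2|u|}$ suffices.

There are at most $2^{B_*}$ transcripts, where $B_*=\sum B_k=O(n)$. Suppose that variables $V_\pi$ satisfy $E(e^{zV_\pi}\mid\epsilon,W)\le e^{az^2}$ for all real $z$ and all transcripts $\pi$. Bounding $e^{zV_\Pi}$ by $\sum_\pi e^{zV_\pi}$, using Jensen's inequality and optimizing over $z$, we get

$$|EV_\Pi|\le2(aB_*)^{1/2}. \tag{A.7}$$

We apply this twice. For a $\mathcal G$-measurable quantity, the argument $\pi$ denotes its value at $(\epsilon,W,\pi)$, taken as zero if that transcript has conditional probability zero.

First, let $\bar M=E(\Xi\mid\mathcal G)$ and $V_\pi={\rm tr}\{\bar M(\pi)^{\rm T}\Xi\}$. Since $\|\bar M(\pi)\|^2\le4n$, (A.6) allows $a=32n/\Lambda$. Hence

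$$E\|\bar M\|^2=EV_\Pi=o(n). \tag{A.8}$$

Second, let $V_\pi=\sum_{i\ne i'}\tilde C_{ii'}(\pi)\langle\xi_i,\xi_{i'}\rangle$. We decouple as in Rudelson and Vershynin (2013). The variable $V_\pi$ is the average, over all subsets $F$ of the subjects, of

$$4\sum_{i\in F}\Big\langle\xi_i,\ \sum_{i'\notin F}\tilde C_{ii'}(\pi)\xi_{i'}\Big\rangle .$$

The squared lengths of the inner sums add up to at most $c^2\|\Xi\|^2\le4c^2n$. Apply Jensen's inequality to the average, condition on the rows outside $F$, and use (A.6). This allows $a=512c^2n/\Lambda$, and so

$$E\sum_{i\ne i'}\tilde C_{ii'}\langle\xi_i,\xi_{i'}\rangle=o(n). \tag{A.9}$$

Now $Z_j-M_j=\Xi-\bar M$, the matrix $C_j-\tilde C$ is nonnegative definite, and $\tilde C$ is $\mathcal G$-measurable. By (A.3), (A.8) and (A.9),

$$E|\Delta_j|^2\ge E\,{\rm tr}(\tilde C\,\Xi\Xi^{\rm T})-E\,{\rm tr}(\tilde C\bar M\bar M^{\rm T})=E\sum_i\tilde C_{ii}|\xi_i|^2+o(n).$$

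For a regular subject let $w_i$ be the infimum of $w$ on the $j$th side of the cube $W_i$. Otherwise let $w_i=0$. For regular subjects $|E\{\psi(X_{ij})\mid W\}|^2\le q\kappa$, so (4.1) gives $|\xi_i|^2\ge w_i-o(1)$, uniformly over all subjects. Since $0\le w_i\le1$, (A.4) implies

$$E\sum_i\tilde C_{ii}w_i=nv_jEw_1-E\sum_iw_i\{v_j-E(\tilde C_{ii}\mid W)\}\ge nv_jEw_1-nv_j+E\,{\rm tr}\,\tilde C .$$

Combining this with (A.1), (A.3) and (A.5),

$$\limsup n^{-1}\mathcal I_n\le\int wJ_\infty-\sum_j\big(v_jEw_1^{(j)}-v_j+d_je^{-v_j/c}\big),$$

where $w_1^{(j)}$ is the variable $w_1$ for wave $j$. None of the remainders depends on $\theta$ or on the protocol. Let $c,q\to\infty$. Then $Ew_1^{(j)}\to\int wf_j$, and (4.3) follows because $J_\infty-\sum v_jf_j=J_0$.

*Step 5: Proof of (b).* Here $\Pi$ is a function of $D_1$, so $C_1=v_1I_n$. With $\mu_i=E\{\psi(X_{i1})\mid\mathcal G\}$,

$$E|\Delta_1|^2=v_1\Big\{n+o(n)-\sum_iE|\mu_i|^2\Big\}. \tag{A.10}$$

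For a regular subject, let $P_i$ and $P_i^0$ be the laws of $X_{i1}$ given $\mathcal G$ and given $W$, respectively. Let $K_i$ be the Kullback–Leibler divergence of $P_i$ from $P_i^0$, and set $K_i=0$ for irregular subjects.

Fix $\eta>0$. If $\mu_i\ne0$, put $F=\{x:\langle\mu_i,\psi(x)\rangle>\eta|\mu_i|\}$. Then $P_i(F)\ge|\mu_i|-\eta$, while $P_i^0(F)\le q\kappa/\eta^2$ by (4.1). The data processing inequality gives $K_i\ge P_i(F)\log\{1/P_i^0(F)\}-\log2$. Thus, for regular subjects and large $n$,

$$|\mu_i|^2\le|\mu_i|\le\eta+\frac{K_i+\log2}{\log\{\eta^2/(q\kappa)\}} .$$

The $X_{i1}$ are independent given $(\epsilon,W)$. Hence $\sum_iEK_i$ is at most the conditional mutual information of $X^{(1)}$ and $\Pi$ given $(\epsilon,W)$, which is at most $B\log2$. It follows that

$$\limsup n^{-1}\sum_iE|\mu_i|^2\le\delta_q+\eta+\beta .$$

Insert this into (A.10), use (A.1) and (A.3), and let $q\to\infty$ and $\eta\to0$. This proves (4.4) for $\beta<1$. For $\beta\ge1$, (A.1) alone suffices. $\square$

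### A.2 Lower Bounds in Theorems 4.2–4.4

We use the van Trees argument (Gill and Levit, 1995), which Barnes et al. (2020) combined with trace bounds for quantized data. The prior is of the heteroscedastic Pinsker type; compare Efromovich and Pinsker (1996). Our bound on the Bayes risk is uniform over protocols, so we may condition on any external randomization. We may also assume that $\hat\theta\in\Theta$, since $\Theta$ is closed and convex.

Fix $\delta\in(0,1)$ and a smooth, positive, periodic function $g$. Put $\tau^2=\int g^2$ and $g_*=\max g$. Let $\lambda_\ell$ be the Pinsker weights for $\tau^2$, with $Q$ replaced by $(1-\delta)Q$. In this subsection sums run over those $\ell\ge1$ for which $\lambda_\ell>0$. Take

$$\theta=g\sum_\ell t_\ell\phi_\ell,\qquad t_\ell\ \text{independent }{\rm N}(0,p_\ell),\qquad p_\ell=\frac{\lambda_\ell}{n(1-\lambda_\ell)} .$$

Leibniz's rule, with sines and cosines taken in pairs, gives

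$$E\int(\theta^{(s)})^2\sim\tau^2\sum p_\ell\omega_\ell^{2s}=(1-\delta)Q.$$

As a function of the standardized $t_\ell$, the norm $\|\theta^{(s)}\|_2$ has squared Lipschitz constant $O(\max p_\ell\omega_\ell^{2s})=O(1/N)$. Also ${\rm var}(\int\theta)=O(\max p_\ell)=O(1/N)$. Gaussian concentration therefore gives $P(\theta\notin\Theta)=O(e^{-c'N})$ for some $c'>0$. Since $\Theta$ is bounded and $E\|\theta\|_2^4=O(1)$, the maximum risk over $\Theta$ is at least the Bayes risk minus $o(1/n)$.

Let $S_\ell=\sum_{i,j}g(X_{ij})\phi_\ell(X_{ij})U_{ij}$ be the score for $t_\ell$, and put

$$\Gamma(y)=g(y)\sum_\ell\lambda_\ell\phi_\ell(y)\{E(S_\ell\mid T,t)-t_\ell/p_\ell\}.$$

Because $\hat\theta-\theta$ is a function of $(T,t)$, integration by parts in each $t_\ell$ yields

$$E\int(\hat\theta-\theta)\Gamma=\sum_\ell\lambda_\ell\int g^2\phi_\ell^2=\tau^2\sum_\ell\lambda_\ell . \tag{A.11}$$

Write $K(x-y)=\sum\lambda_\ell\phi_\ell(x)\phi_\ell(y)$ and $\kappa=1/\sum\lambda_\ell^2$. Let $\psi(x)$ be the function

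$$y\mapsto\kappa^{1/2}g_*^{-2}\,g(x)g(y)K(x-y),$$

regarded as a vector in a finite-dimensional subspace of $L_2[0,1]$.

We check (4.1). We have $\int K^2=1/\kappa$, and summation by parts gives $|K(z)|\le C/|\sin\pi z|$. So $\kappa K^2$ is an approximate identity on the circle. It follows that $|\psi|\le1$, and that $|\psi|^2\to w=g^4/g_*^4$ uniformly. The last part of (4.1) holds because convolution with $K$ is a contraction in $L_2$.

Since $E(S_\ell\mid t)=0$, the two parts of $\Gamma$ are orthogonal, and

$$E\int\Gamma^2=g_*^4\,E(\mathcal I_n)\sum\lambda_\ell^2+n\tau^2\sum\lambda_\ell(1-\lambda_\ell).$$

Suppose that, uniformly in $\theta$ and in the protocol,

$$g_*^4\,\mathcal I_n/n\le\tau^2+o(1). \tag{A.12}$$

Then $E\int\Gamma^2\le\{1+o(1)\}n\tau^2\sum\lambda_\ell$. By (A.11) and the Cauchy–Schwarz inequality, the Bayes risk is at least $\{1+o(1)\}n^{-1}\tau^2\sum\lambda_\ell$. Using (2.1) and letting $\delta\to0$, we obtain $\liminf\mathcal R_n/\mathcal P_n(\tau^2)\ge1$. It remains to choose $g$.

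For Theorem 4.2, all rates vanish and $d_j=v_j$. By (4.3), the left side of (A.12) is at most $\int g^4J_0+o(1)$. Thus (A.12) holds whenever $g^2\le1/J_0$, and we may take $\int g^2$ arbitrarily close to $\int1/J_0$. For unconstrained estimators the same argument applies with $J_\infty$, using (A.1).

For Theorem 4.3, take the constant $g^2=1/\sum_j(\sigma^{jj}-d_j)$, and apply (4.3) with $w\equiv1$. When $m=2$ we have $v_j=\rho^2\sigma^{jj}$, $d_1=v_14^{-R_2}$ and $d_2=v_24^{-R_1}$. This gives the lower bound in (4.6).

For Theorem 4.4, take $g^2=1/J^*$. If $R<\infty$, then $\beta=0$, and (4.3) applies with $d_1=v_1$ and $d_j=4^{-R}(\sigma^{1j})^2/\sigma^{11}$ for $j\ge2$. If $R=\infty$, use (4.4), noting that $\log(1/\kappa)\sim(2s+1)^{-1}\log n$. $\square$

### A.3 Risk of the Estimator at (2.4)

We show that, for fixed $\delta$, $\nu$ and bounded functions satisfying (2.3),

$$\sup_{\theta\in\Theta}E\int(\hat\theta-\theta)^2\le\{1+o(1)\}\,\mathcal P_{n'}\Big(\int1/J\Big). \tag{A.13}$$

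Put $r_n=n^{-s/(2s+1)}$ and $\zeta=\theta-\tilde\theta$. All bounds below are uniform over $\Theta$. Rounding the bin totals changes each Fourier coefficient by $O(L/n)$. Its total squared effect is $O(NL^2/n^2)=o(r_n^2)$, and we ignore it.

*The pilot.* Each estimated coefficient has error with fourth moment $O(n^{-2})$. Let $\zeta'$ be the part of $\zeta$ at the estimated frequencies, and $\zeta''$ the remainder. Then

$$E\|\zeta'\|_2^4=O(r_n^4),\qquad \|\zeta'\|_\infty^2\le CN\|\zeta'\|_2^2,\qquad \|\zeta''\|_2=O(r_n),\qquad \|\zeta''\|_\infty=o(1).$$

Since $Nr_n^2\to0$, we obtain

$$E\|\zeta\|_2^2=O(r_n^2),\qquad E\|\zeta\|_4^4=o(r_n^2),\qquad E\|\mathcal T\zeta\|_2^2=o(r_n^2) \tag{A.14}$$

for each fixed compact operator $\mathcal T$ on $L_2$. For the last assertion, the first $\ell_0$ coefficients contribute $O(\ell_0/n)$, and the norm of $\mathcal T$ on the remaining frequencies tends to zero as $\ell_0\to\infty$.

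*Bias.* Condition on the pilot. Let $\check\theta_\ell$ be the quantity in braces in (2.4), and let $\bar x$ be the center of the bin containing $x$. Since $G_{ij}$ is bounded and the errors are nonsingular Normal, the map $z\mapsto EG_{ij}(\epsilon+z)$ has bounded second derivatives. Within a block, therefore,

$$E(\hat G_{ij}\mid X,\tilde\theta)=\sum_{i',j'}E(G_{ij}U_{i'j'})\,\zeta(X_{i'j'})+O\Big\{\sum_{i',j'}\zeta(X_{i'j'})^2\Big\}.$$

Separate the term $(i',j')=(i,j)$ and use (2.3). This gives

$$E(\check\theta_\ell\mid\tilde\theta)=\tilde\theta_\ell+\int\phi_\ell(\bar x)F(x)\,dx,\qquad F(x)=\frac{J(x)\zeta(x)+\mathcal T\zeta(x)+O\{\zeta(x)^2+\|\zeta\|_2^2\}}{J(\bar x)} .$$

Here $F$ does not depend on $\ell$, and $\mathcal T$ is a fixed integral operator with bounded kernel. By (A.14) and the uniform continuity of $J$, we have $E\|F-\zeta\|_2^2=o(r_n^2)$.

If $p$ is a linear combination of the $\phi_\ell$ with $\omega_\ell\le N$, then

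$$\int\{p(\bar x)-p(x)\}^2dx\le h^2\int(p')^2\le h^2N^2\int p^2,$$

and $hN\to0$. By duality and Bessel's inequality,

$$E\sum_{\omega_\ell\le N}\{E(\check\theta_\ell\mid\tilde\theta)-\theta_\ell\}^2=o(r_n^2). \tag{A.15}$$

*Variance.* Put $K_2(x-y)=\sum\lambda_\ell^2\phi_\ell(x)\phi_\ell(y)$. The blocks are independent given the pilot, so

$$E\sum_\ell\lambda_\ell^2\,{\rm var}(\check\theta_\ell\mid\tilde\theta)\le\frac1{n'\nu}\sum_{i,j,i',j'}E\,\frac{\hat G_{ij}\hat G_{i'j'}K_2(\bar X_{ij}-\bar X_{i'j'})}{J(\bar X_{ij})J(\bar X_{i'j'})},$$

where the sum is over one block.

We have $|K_2(z)|\le\min\{K_2(0),C/|\sin\pi z|\}$, and two distinct covariates have a bounded joint density. So each term with $(i,j)\ne(i',j')$ is $o\{K_2(0)\}$.

For the other terms, note that $z\mapsto EG_{ij}(\epsilon+z)^2$ is Lipschitz. By (2.3) and (A.14), they contribute

$$\{1+o(1)\}\,\frac{K_2(0)}{n'}\sum_ja_j\int\frac{f_j}{J^2}=\{1+o(1)\}\,\frac1{n'}\Big(\int\frac1J\Big)\sum_\ell\lambda_\ell^2 .$$

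Finally, $\sum(1-\lambda_\ell)^2\theta_\ell^2\le QN^{-2s}$ on $\Theta$. Together with (A.15) and (2.1), this proves (A.13).

### A.4 Upper Bounds in Theorems 4.2–4.4

Suppose that square-integrable functions $G_{ij}$ of the errors of a block satisfy

$$\nu^{-1}\sum_{i\le\nu}E(G_{ij}-U_{ij})^2\le e_j<\sigma^{jj}.$$

Truncate them at a high level, center them, and multiply those for wave $j$ by the constant that minimizes the left side. These operations require no communication. The resulting functions satisfy (2.3) with $a_j\ge\sigma^{jj}-e_j-\delta$, for any sufficiently small $\delta$.

By (A.13), it therefore suffices to find functions with errors $e_j$ arbitrarily close to the required values, and then let $\delta\to0$. Each $G_{ij}$ must be computable by someone who also knows the bin containing $X_{ij}$.

We use the Gaussian Wyner–Ziv theorem (Wyner, 1978) in the following form. Let $(V_i,V_i')$ be independent copies of a Normal pair with ${\rm var}(V_i\mid V_i')=\sigma^2$, and let $R'\ge0$ and $\delta>0$. For some $\nu$, the vector $(V_1,\ldots,V_\nu)$ can be encoded on its own in at most $\nu R'$ bits, so that a decoder who knows $(V_1',\ldots,V_\nu')$ reconstructs it with mean squared error per coordinate at most $\sigma^24^{-R'}+\delta$. This includes the case of independent $V_i$ and $V_i'$. Any multiple of $\nu$ also serves, so several codes can share a block length.

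For a finite target rate $R$ we use $R'=(R-\delta)_+$, and for $R=\infty$ we use $R'=1/\delta$. With (4.11), this leaves room for the pilot and the bin totals when $n$ is large.

*Theorem 4.2.* Take $G_{ij}=\epsilon_{ij}/\sigma_{jj}$, so that $e_j=v_j$. No code is needed. For the unconstrained risk, take $G_{ij}=U_{ij}$.

*Theorem 4.3.* Each party encodes its own errors, and party $j$ forms

$$G_{ij}=\sigma^{jj}\epsilon_{ij}+\sum_{k\ne j}\sigma^{jk}\hat\epsilon_{ik}$$

from the reconstructions $\hat\epsilon_{ik}$.

When $m=2$, each decoder uses its own errors as side information. Since ${\rm var}(\epsilon_{i1}\mid\epsilon_{i2})=1/\sigma^{11}$, the error $e_2$ approaches $(\sigma^{12})^24^{-R_1}/\sigma^{11}=v_24^{-R_1}$. The case of $e_1$ is symmetric. This gives (4.6).

For general $m$, use codes without side information. By Minkowski's inequality, the limiting error is at most $(\sum_{k\ne j}|\sigma^{jk}|\sigma_{kk}^{1/2}2^{-R_k})^2$. If this exceeds $v_j$, party $j$ uses $\epsilon_{ij}/\sigma_{jj}$ instead. This gives the upper bound in (4.7).

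*Theorem 4.4.* Party 1 encodes its errors, and the analyst uses $E(\epsilon_{i1}\mid\epsilon_{i2},\ldots,\epsilon_{im})$ as side information. The conditional variance is $1/\sigma^{11}$. For $j\ge2$ the analyst takes

$$G_{ij}=\sigma^{j1}\hat\epsilon_{i1}+\sum_{k\ge2}\sigma^{jk}\epsilon_{ik}, \tag{A.16}$$

so that $e_j$ approaches $4^{-R}(\sigma^{1j})^2/\sigma^{11}$.

If $\beta=0$, party 1 takes $G_{i1}=\epsilon_{i1}/\sigma_{11}$ and archives the bin totals. Then $e_1=v_1$.

If $\beta>0$, then $R=\infty$. Choose a positive rational $p<\min(\beta,1)$, and take $\nu$ such that $p\nu$ is an integer. Party 1 also archives the bin labels of the first $p\nu$ subjects in each block. The total cost is at most $pn\lceil\log_2L\rceil+O(n)$, which is less than $B$ for large $n$.

For these subjects the analyst computes $G_{i1}$ from (A.16) with $j=1$. For the others, party 1 proceeds as when $\beta=0$. As $\delta\to0$ and $p\uparrow\min(\beta,1)$, the error $e_1$ approaches $(1-\beta)_+v_1$.

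In both cases everything in the archive, including the pilot, is a function of $D_1$ alone. This proves (4.8). $\square$
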